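# Convergence of event-based resilient distributed optimization: A one-step proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cyber–physical system; Distributed optimization; Event-triggering mechanism; Graph robustness; Lyapunov function

## Abstract

This work gives a short proof of the convergence theorem of Liao et al. for the event-triggering resilient distributed optimization (RDO-E) algorithm. The setting is theirs: scalar states, a fixed digraph, edge weights bounded below, a small control gain, bounded subgradients and vanishing step sizes. With at most $f$ malicious agents, $(f+1,f+1)$-robustness is necessary for guaranteed agreement within a prescribed error range, and it is sufficient under an explicit bound on the triggering threshold. Earlier proofs follow two moving sets of agents through many time steps. Here, a one-step inequality for the spacings of the sorted benign states is summed to give a Lyapunov function. For $f\ge1$, this argument improves the error bound and also covers the $f$-local model on $(2f+1)$-robust networks. The attack-free case $f=0$ is completed in a short appendix.

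## 1. Introduction

Distributed optimization in cyber–physical systems (CPSs) has to cope with compromised agents and with limited communication. The RDO-E algorithm of Liao et al. [1] addresses both problems. Each agent discards extreme values, averages the remaining ones, takes a subgradient step, and transmits only after its state has moved sufficiently. The main result of [1], Theorem 1, characterizes the networks on which the benign agents reach approximate agreement despite $f$ malicious agents.

The obstacle in proving this result is that the diameter of the benign states need not shrink in a single step. In [2], this was overcome for the unperturbed consensus problem by following the agents near the maximum and the minimum until one of the two groups is empty. The work [3] extended this argument to event-based communication by introducing three auxiliary sequences that move the boundaries of the groups. The same scheme is used in [1,4]. For other update rules, without subgradients, the papers [3,5] compare consecutive gaps of the sorted states with geometric thresholds, but again follow two groups over several steps. The paper [6] instead uses products of stochastic matrices, under the stronger condition of $(2f+1)$-robustness.

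This study measures the spacings of the sorted states at every rank distance $r$. Robustness relates the new spacing at distance $r$ to the old spacing at distance $r-1$, so a weighted sum telescopes. The contributions are as follows:

1. Theorem 1 of [1] is proved with its original assumptions and constant, without invoking any outside result. For $f\ge 1$, sufficiency follows from two short lemmas about a single time step.
2. For $f\geq 1$, the proof gives an explicit Lyapunov function that contracts at every step, up to the triggering and subgradient errors. This removes the factor $n$, the number of agents, from the error bound.
3. For $f\ge1$, the same proof gives the $f$-local result, Theorem 2 of [1].

Several ingredients have earlier sources. The necessity construction and property (R) below come from [2]. The counting step in Lemma 2 parallels the definition of Sarymsakov matrices, under which two disjoint index sets either meet or grow in one step (see [7]). Geometrically weighted sums of sorted states were used in [8] for cut-balanced systems. To our knowledge, the spacing inequality and the resulting Lyapunov function are new.

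Section 2 describes the model and Section 3 proves the main results. Section 4 compares the proofs and discusses optimality, and Section 5 concludes.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ agents, and let $\mathcal V_i^+=\{j\ne i:(j,i)\in\mathcal E\}$ be the in-neighbor set of agent $i$. For $\mathcal S\subseteq\mathcal V$, write
$$\mathcal Y_{\mathcal S}^r=\{i\in\mathcal S:|\mathcal V_i^+\setminus\mathcal S|\ge r\}.$$

**Definition 1** ([2])**.** The digraph $\mathcal G$ is $(r,s)$-robust if any two nonempty disjoint sets $\mathcal S_1,\mathcal S_2\subseteq\mathcal V$ satisfy
$$\mathcal Y_{\mathcal S_1}^r=\mathcal S_1,\quad\text{or}\quad \mathcal Y_{\mathcal S_2}^r=\mathcal S_2,\quad\text{or}\quad |\mathcal Y_{\mathcal S_1}^r|+|\mathcal Y_{\mathcal S_2}^r|\ge s.$$
It is $r$-robust if it is $(r,1)$-robust.

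### 2.2. Formulation of distributed optimization problem

Agent $i$ has a state $x_i(k)\in\mathbb R$ and a local cost $f_i:\mathbb R\to\mathbb R$. Its update uses edge weights $\theta_{ij}(k)$, a gain $\gamma>0$, a step size $\alpha(k)\ge0$ and a subgradient $d_i(k)$ of $f_i$. The assumptions are those of [1].

**Assumption 1.** The costs are convex, and their subgradients are bounded in absolute value by a constant $D$.

**Assumption 2.** There is $\beta\in(0,1)$ such that, for all $k$, we have $\theta_{ij}(k)\in[\beta,1)$ on every edge $(j,i)$ and $\gamma\sum_{j\in\mathcal V_i^+}\theta_{ij}(k)<\beta$ for every $i\in\mathcal V$.

**Assumption 3.** The step sizes satisfy $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$.

### 2.3. Event-triggering mechanism

The auxiliary variable $\hat x_i(k)$ is the value most recently broadcast by agent $i$. Let $\tau(k)=c_0+c_1e^{-\delta k}$, where $c_0,c_1\ge0$ and $\delta>0$. The triggering rule is
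$$\hat x_i(k+1)=\begin{cases}x_i(k+1),&\text{if }|\hat x_i(k)-x_i(k+1)|>\tau(k+1),\\ \hat x_i(k),&\text{otherwise.}\end{cases}\tag{1}$$

### 2.4. Attack models

The agents are divided into a benign set $\mathcal B$, of size $N$, and a malicious set $\mathcal M$. A malicious agent chooses its state arbitrarily and sends it to all of its out-neighbors at every step, so that $\hat x_j(k)=x_j(k)$. Together with (1), this gives
$$|\hat x_j(k)-x_j(k)|\le\tau(k),\qquad j\in\mathcal V,\ k\ge1.\tag{2}$$

**Definition 2** ([2])**.** The attack is $f$-total if $|\mathcal M|\le f$. It is $f$-local if $|\mathcal V_i^+\cap\mathcal M|\le f$ for every agent $i$.

**Definition 3.** Let $L(k)=\max_{i,j\in\mathcal B}|x_i(k)-x_j(k)|$. Agreement within the error range $c\ge 0$ is *guaranteed* if $\limsup_{k\to\infty}L(k)\le c$ for all initial values, all admissible costs and all attacks allowed by the model.

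## 3. Main results

### 3.1. The RDO-E algorithm

At time $k$, each benign agent $i$ performs three steps [1].

1. Among the received values $\hat x_j(k)$ strictly above $x_i(k)$, it deletes the $f$ largest, or all of them if there are fewer than $f$. It treats the values strictly below $x_i(k)$ symmetrically. The retained in-neighbors form the set $\mathcal R_i^+(k)$.
2. It sets
$$x_i(k+1)=x_i(k)+\gamma\sum_{j\in\mathcal R_i^+(k)}\theta_{ij}(k)\big(\hat x_j(k)-x_i(k)\big)-\alpha(k)d_i(k).\tag{3}$$
3. It updates its auxiliary variable by (1).

Throughout, we write $\xi=\gamma\beta$ and $\eta(k)=\tau(k)+D\alpha(k)$. Thus $\eta(k)\to c_0$.

### 3.2. Convergence analysis for the $f$-total malicious model

For the two lemmas below, assume that $f\ge1$, the attack is $f$-total, and $\mathcal G$ is $(f+1,f+1)$-robust. Robustness has two immediate consequences.

First, Definition 1 applied to two singletons gives an agent with at least two in-neighbors. Hence $\xi<1/2$ by Assumption 2.

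Second, since $|\mathcal M|\le f$, each alternative in Definition 1 yields the following property.

> **(R)** If $\mathcal S_1$ and $\mathcal S_2$ are disjoint and each contains a benign agent, then some benign agent in one of them has more than $f$ in-neighbors outside that set.

Fix $k\ge1$, omit it from the notation, and mark values at time $k+1$ with a prime. Sort the benign states as $z_1\le\dots\le z_N$ and define the *spacings*
$$g_r=\max_{1\le p\le N-r}(z_{p+r}-z_p),\qquad 0\le r\le N-1.$$
Then $0=g_0\le g_r\le g_{N-1}=L$. For $i\in\mathcal B$, let
$$\begin{aligned}a_i&=\min\{x_i,\ \text{the $(f+1)$-th smallest of }(x_j)_{j\in\mathcal V_i^+}\},\\ b_i&=\max\{x_i,\ \text{the $(f+1)$-th largest of }(x_j)_{j\in\mathcal V_i^+}\},\end{aligned}\tag{4}$$
with $a_i=b_i=x_i$ if $|\mathcal V_i^+|\le f$. At most $f$ in-neighbors of $i$ lie strictly below $a_i$, and at most $f$ lie strictly above $b_i$.

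**Lemma 1.** *For all $i,j\in\mathcal B$,*
$$x_i'-x_j'\le(1-\xi)L+\xi(a_i-b_j)+2\eta .$$

**Proof.** Apart from the subgradient term, (3) is a convex combination of $x_i$ and the retained values. Each retained value has weight at least $\xi$. The same holds for the value $x_i$: it inherits the weight of every deleted neighbor, and if nothing is deleted, then all received values equal $x_i$ because $f\ge1$.

The least and greatest values in this combination are given by (4) with the received values in place of the neighbors' states. By (2), they are within $\tau$ of $a_i$ and $b_i$, respectively. Moreover, $z_1\le a_i\le b_i\le z_N$, because any $f+1$ in-neighbors include a benign one. Applying these facts to $i$ and to $j$ gives
$$x_i'\le\xi a_i+(1-\xi)z_N+\eta,\qquad x_j'\ge\xi b_j+(1-\xi)z_1-\eta .$$
Subtracting proves the lemma. ■

**Lemma 2** (Spacing inequality)**.** *For $1\le r\le N-1$,*
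$$g_r'\le(1-\xi)L+\xi g_{r-1}+2\eta.\tag{5}$$

**Proof.** Choose $p$ and $q=p+r$ with $g_r'=z_q'-z_p'$. Rank the benign agents by their new states, breaking ties arbitrarily. Let $\mathcal P$ contain those of ranks $1,\dots,p$, and let $\mathcal Q$ contain those of ranks $q,\dots,N$. Put
$$a=\min_{i\in\mathcal Q}a_i,\qquad b=\max_{j\in\mathcal P}b_j .$$
Lemma 1, applied to agents attaining $a$ and $b$, gives $g_r'\le(1-\xi)L+\xi(a-b)+2\eta$. It remains to show that $a-b\le g_{r-1}$, and we may assume $a>b$.

The sets
$$\mathcal S_1=\{v\in\mathcal V:x_v\ge a\}\supseteq\mathcal Q,\qquad \mathcal S_2=\{v\in\mathcal V:x_v\le b\}\supseteq\mathcal P$$
are disjoint. By (4), each member of $\mathcal Q$ has at most $f$ in-neighbors outside $\mathcal S_1$, and each member of $\mathcal P$ has at most $f$ outside $\mathcal S_2$. The benign agent provided by (R) therefore lies in $\mathcal S_1\setminus\mathcal Q$ or in $\mathcal S_2\setminus\mathcal P$.

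Now count the benign agents in $\mathcal S_1$ and $\mathcal S_2$. In the first case, $z_{q-1}\ge a$ and $z_p\le b$. In the second case, $z_q\ge a$ and $z_{p+1}\le b$. In both cases the two ranks differ by $r-1$, so $a-b\le g_{r-1}$. ■

The following statement is Theorem 1 of [1], together with the sharper estimate (7).

**Theorem 1.** *Let Assumptions 1–3 hold, and let the benign agents run RDO-E under the $f$-total model, where $f\ge0$.*

1. *If $\mathcal G$ is not $(f+1,f+1)$-robust, then agreement is not guaranteed within any error range, whatever the triggering parameters.*
2. *If $\mathcal G$ is $(f+1,f+1)$-robust, then agreement within the error range $c$ is guaranteed whenever*
$$c_0\le\frac{\gamma^{n-1}\beta^n}{4n}\,c.\tag{6}$$
*For $f\ge1$, every execution on such a network satisfies*
$$\limsup_{k\to\infty}L(k)\le\frac{8c_0}{(\gamma\beta)^{N-1}}.\tag{7}$$

**Proof.** (*Necessity*) Take $\mathcal S_1,\mathcal S_2$ violating Definition 1, and let $\mathcal M=\mathcal Y_{\mathcal S_1}^{f+1}\cup\mathcal Y_{\mathcal S_2}^{f+1}$. Then $|\mathcal M|\le f$, and both sets contain a benign agent. Let all costs be zero. Initialize the states and auxiliary variables at $0$ on $\mathcal S_1$ and at $c+1$ elsewhere, and keep the malicious states constant.

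A benign agent in $\mathcal S_1\cup\mathcal S_2$ receives at most $f$ values different from its own, and deletes them all. By induction, no value in $\mathcal S_1\cup\mathcal S_2$ ever changes. Hence $L(k)\ge c+1$ for all $k$.

(*Sufficiency*) We may assume $N\ge2$. Let $f\ge1$; the case $f=0$ is treated in the Appendix. Define
$$W=\sum_{r=1}^{N-1}\xi^{N-1-r}g_r .$$
The coefficients sum to $(1-\xi^{N-1})/(1-\xi)\le2$, so $L\le W\le2L$. Since $g_0=0$, we also have $\sum_{r=1}^{N-1}\xi^{N-r}g_{r-1}=W-L$. Multiplying (5) by $\xi^{N-1-r}$ and summing therefore gives
$$W'\le(1-\xi^{N-1})L+(W-L)+4\eta\le\Big(1-\frac{\xi^{N-1}}{2}\Big)W+4\eta.\tag{8}$$
Because $\eta(k)\to c_0$, the sequence $W(k)$ is bounded. Taking upper limits in (8) yields $\limsup W(k)\le8c_0/\xi^{N-1}$, which proves (7). Finally, $2\le N\le n$ and (6) give
$$\frac{8c_0}{\xi^{N-1}}\le\frac{4nc_0}{\beta\,\xi^{n-1}}\le c.\qquad■$$

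### 3.3. Convergence analysis for the $f$-local malicious model

**Theorem 2.** *Let Assumptions 1–3 hold, and let the benign agents run RDO-E under the $f$-local model, where $f\ge1$. Guaranteed agreement within any error range requires $\mathcal G$ to be $(f+1)$-robust. If $\mathcal G$ is $(2f+1)$-robust, then (7) holds, and (6) guarantees agreement within the error range $c$.*

**Proof.** (*Necessity*) If $\mathcal G$ is not $(f+1)$-robust, the preceding construction applies with $\mathcal M=\varnothing$.

(*Sufficiency*) The preceding proof used the network and the attack model only through three facts: each benign agent has at most $f$ malicious in-neighbors, $\xi\le1/2$, and (R). The first holds by definition, and the second follows from two singletons as before.

For (R), apply $(2f+1)$-robustness to $\mathcal S_1\cap\mathcal B$ and $\mathcal S_2\cap\mathcal B$. Some benign agent, say in $\mathcal S_1$, has at least $2f+1$ in-neighbors outside $\mathcal S_1\cap\mathcal B$. At least $f+1$ of them are benign, and these lie outside $\mathcal S_1$. ■

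## 4. Comparison and case study

### 4.1. Comparison between the convergence proofs

Table 1 compares the present proof with that of [1], which follows the scheme of [3]. That scheme must keep two moving sets disjoint, show that agents leave them and do not return, and accumulate the errors over a block of steps. Tracking the sets over time is also the core of the unperturbed proof in [2]. None of these tasks arises in Section 3.2.

**Table 1.** The two sufficiency proofs for $f\ge1$.

| | Proof in [1] | Section 3.2 |
|---|---|---|
| Time steps analyzed together | $n$ | $1$ |
| Sets tracked over time | 2 | 0 |
| Auxiliary threshold sequences | 3 | 0 |
| Auxiliary parameters to be chosen | 2 | 0 |
| Contraction factor | $1-\xi^n/2$ for $L$, per $n$ steps | $1-\xi^{N-1}/2$ for $W$, per step |
| Error bound | $4nc_0/(\beta\xi^{n-1})$ | $8c_0/\xi^{N-1}$ |

### 4.2. An example concerning optimality

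Theorems 1 and 2 concern agreement. Theorems 3 and 4 of [1] further assert convergence to the convex hull of the benign agents' minimizers. They are not reproved here, because they can fail when $c_0>0$.

Take $f=1$ and the complete digraph on five agents. The smaller of two disjoint sets has at most two members, so this graph is both $(2,2)$-robust and $3$-robust. Let all states and auxiliary variables start at $1$, and let one malicious agent stay there. Choose
$$f_i(x)=|x|,\quad \theta_{ij}=\beta,\quad \gamma<\tfrac14,\quad 0<c_0<1,\quad \alpha(k)=\frac{\xi c_0}{k+1}.$$
For a benign agent, put $e(k)=1-x_i(k)$. By induction, no event is triggered and
$$e(k+1)=(1-3\xi)e(k)+\alpha(k)\in[0,c_0].$$
The benign agents agree exactly, but their states never fall below $1-c_0$, although their common minimizer is $0$.

## 5. Conclusion and future work

For $f\ge1$ and under Assumptions 1–3, approximate agreement of RDO-E on robust networks follows from the one-step inequality (5) and a telescoping sum. The argument applies to both attack models and improves the error bound of [1]. It remains to be seen whether a similar inequality holds under communication delays.

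## Appendix. The attack-free case $f=0$

Here all agents are benign, nothing is deleted, and $\mathcal G$ is $(1,1)$-robust. In particular $\mathcal G$ has an edge, so $\xi<\beta$. Each self-weight exceeds $1-\beta$. Thus Lemmas 1 and 2 and inequality (8) hold with $\xi$ replaced by $\min\{\xi,1-\beta\}\le1/2$. This shows that $L(k)$ is bounded, and it proves sufficiency when $\xi\le1-\beta$.

When $\xi>1-\beta$, a self-weight can be smaller than $\xi$. The earlier arguments do not cover this situation: a common lower bound on all weights is assumed in [3] and used implicitly in [1]. We recover the constant in (6) by a standard passage to a limiting trajectory.

Let $I(k)$ be the smallest interval containing all $x_i(k)$ and $\hat x_i(k)$. Its length is bounded by (2), and $I(k+1)$ lies in the $D\alpha(k)$-neighborhood of $I(k)$. Put $\Lambda=\limsup|I(k)|$, and choose $k_s\to\infty$ with $|I(k_s+n)|\to\Lambda$. Subtract $\min I(k_s+n)$ from all values at times $k_s,\dots,k_s+n$, and pass to a subsequence along which these values and the weights converge. The limits $y_i(t),\hat y_i(t)$, $0\le t\le n$, have two properties:

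- **(a)** $y_i(t+1)$ is a convex combination of $y_i(t)$, with positive weight, and of the $\hat y_j(t)$ for $j\in\mathcal V_i^+$, with weights at least $\xi$.
- **(b)** $\hat y_i(t+1)\in\{\hat y_i(t),y_i(t+1)\}$ and $|\hat y_i(t)-y_i(t)|\le c_0$.

The limiting intervals are therefore nested and decreasing. Each has length at most $\Lambda$ and the last is $[0,\Lambda]$, so all equal $[0,\Lambda]$.

Choose $i$ with $0\in\{y_i(n),\hat y_i(n)\}$. By (a) and (b), this membership propagates backward in time. Hence $y_i(t)\le c_0$ for all $t$. Along any edge $(v,w)$, (a) and (b) also give
$$y_v(t)\le c_0+y_w(t+1)/\xi .$$
Following a shortest path, every agent $v$ that can reach $i$ therefore satisfies
$$y_v(0)\le c_0\big(1+\xi^{-1}+\dots+\xi^{-(n-1)}\big)\le nc_0/\xi^{n-1}.$$
Symmetrically, there is an agent $j$ such that every $v$ that can reach $j$ satisfies $\Lambda-y_v(0)\le nc_0/\xi^{n-1}$.

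The agents that can reach $i$ (including $i$) form a nonempty set with no in-neighbors outside it, and the same holds for $j$. By $(1,1)$-robustness, these two sets intersect. Adding the two bounds at a common member and using (6), we obtain
$$\limsup_{k\to\infty}L(k)\le\Lambda\le 2nc_0/\xi^{n-1}\le c.\qquad■$$
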